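# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR COMBINED REGRESSION QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shan and Yang (2009) gave three oracle inequalities for an exponentially weighted combination of quantile estimators that lie within a bounded distance of the true quantile. This note derives them from convexity and the inequality $UV\le (U+V)^2/4$, without using exponential moments, an upper limit on the tuning parameter, or Hoeffding's lemma. The two inequalities with remainder of order $\{\log(M)/(n-n_0)\}^{1/2}$ are obtained under the original conditions. The inequality with an explicit constant is obtained when the noise bounds satisfy $C_1^2+C_2\ge 1/8$, which can always be arranged by enlarging $C_2$. Some such proviso is necessary. That inequality, as printed, can fail whenever $C_1^2+C_2<1/16$, and a separate classical argument shows that $1/16$ is the exact threshold.

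*Key words and phrases:* Aggregation of estimators, check loss, exponential weights, Kantorovich inequality, oracle inequality.

## 1. Introduction

Estimators of a conditional quantile are plentiful, and their ranking can change with the probability level. Shan and Yang (2009) therefore proposed to mix them, by a method called adaptive quantile regression by mixing (AQRM). Their main result, Theorem 1 of that paper, says that the risk of the mixture is almost that of the best candidate. The purpose of this note is to prove that result as simply as possible. We begin with the loss function and the existing arguments, and then describe what is proved here.

### 1.1. Background on the check loss

For $0<\tau<1$, the check loss of Koenker and Bassett (1978) is
$$L_\tau(\xi)=\max\{\tau\xi,(\tau-1)\xi\}.$$
Its conditional expectation at $Y-c$ is smallest when $c$ is the conditional $\tau$-quantile of $Y$. Put $\kappa=\max(\tau,1-\tau)$. The formula shows that $L_\tau$ is convex and $\kappa$-Lipschitz, and that $0\le L_\tau(\xi)\le\kappa|\xi|$.

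### 1.2. Earlier analyses of exponential weighting

The weights of AQRM are of the exponential type introduced by Vovk (1990) and Littlestone and Warmuth (1994). To allow an unbounded response, Shan and Yang (2009) assume an exponential moment for the errors and limit the size of the tuning parameter. Their proofs are in a supplement that I have not seen, so my comments on their work concern its published statements.

The simplest earlier route to such a result that I know comes from prediction with expert advice. Cesa-Bianchi and Lugosi (2006, Theorem 2.2) telescope the normalizing constants of the weights and control each step by the lemma of Hoeffding (1963). Cesa-Bianchi, Mansour and Stoltz (2007) pointed out that only the range of the losses at each step matters; see also de Rooij, van Erven, Grünwald and Koolen (2014). Györfi and Ottucsák (2007) gave a bound for unbounded losses in terms of their squares, which Biau and Patra (2011) applied to the check loss. All of these arguments rest on a second-order estimate of a cumulant generating function.

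For other losses, Gu and Zou (2019) obtained oracle inequalities for expectiles. Høgsgaard, Rebeschini and Wegel (2026) obtained the optimal rate in expectation for bounded, Lipschitz and strongly convex losses, a class that excludes $L_\tau$.

The proof below keeps the telescoping and the use of ranges from this literature. It removes the one analytic step, the estimate of the cumulant generating function. Convexity produces an average $U$ of exponentials, the weight update produces the average $V$ of their reciprocals, and $UV\le (U+V)^2/4$ finishes the step.

This bound on $UV$ is the inequality of Kantorovich (1948), with its well-known proof by arithmetic and geometric means (see Pták (1995)). The product $UV$ also occurs in the symmetrization proof that bounded variables are sub-Gaussian (Wainwright (2019, Chapter 2)). I claim no novelty for these ingredients, although I have not seen exponential weights analyzed in this way.

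### 1.3. Problem of interest

The observations follow
$$Y_i=m(X_i)+\sigma(X_i)\epsilon_i,\qquad i=1,\ldots,n,$$
with i.i.d. errors that have mean zero and variance one and are independent of the predictors. The level $\tau$ is fixed, and $q(x)$ denotes the conditional $\tau$-quantile of $Y$ given $X=x$. There are $M\ge2$ candidate procedures, and the task is to compare the check risk of their mixture with that of the best one.

Section 2 states the oracle inequalities and identifies a correction that one of them needs when the noise bounds are very small. Section 3 treats time series, and Section 4 concludes. All proofs are in the Appendix, where Section A.1 contains the whole proof of the main theorem.

## 2. Adaptive Quantile Regression by Mixing

### 2.1. The weights

Fix $1\le n_0<n$ and $\lambda>0$, and write $N=n-n_0$. Sums over $i$ run from $n_0+1$ to $n$. Candidate $j$ supplies an estimate $\hat q_{j,i}$ of $q$, built from the observations before time $i$ and possibly from randomization independent of the data. Its loss at time $i$ is
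$$\ell_{j,i}=L_\tau(Y_i-\hat q_{j,i}(X_i)).$$
In recursive form, the sequential weights of Shan and Yang are
$$W_{j,n_0+1}=\frac1M,\qquad W_{j,i+1}=\frac{W_{j,i}\,e^{-\lambda\ell_{j,i}}}{\sum_{k=1}^M W_{k,i}\,e^{-\lambda\ell_{k,i}}}.\tag{2.1}$$
The combined estimate at time $i$, its loss, and the overall combination are
$$\hat q_{\cdot,i}=\sum_{j=1}^M W_{j,i}\,\hat q_{j,i},\qquad \ell_{\cdot,i}=L_\tau(Y_i-\hat q_{\cdot,i}(X_i)),\qquad \hat q_{\cdot,\cdot}=\frac1N\sum_i\hat q_{\cdot,i}.$$
With $(Y,X)$ a new independent observation, the risks to be compared are
$$R_j=\frac1N\sum_iE\ell_{j,i},\qquad R=\frac1N\sum_iE\ell_{\cdot,i},\qquad R^*=EL_\tau(Y-\hat q_{\cdot,\cdot}(X)).$$

### 2.2. Oracle inequalities

The conditions, and their numbering, are those of Shan and Yang (2009).

**Condition 0.** The pairs $(Y_i,X_i)$ are i.i.d.

**Condition 1.** For some $A>0$, almost surely $|\hat q_{j,i}(X_i)-q(X_i)|\le A$ for all $j$ and $i$.

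**Condition 2.** For some $t_0>0$ and some finite monotone function $H$, we have $E(\epsilon_i^2+1)e^{t|\epsilon_i|}\le H(t)$ for $|t|\le t_0$.

**Condition 3.** For some $C_1,C_2>0$, almost surely $|m(X)-q(X)|\le C_1$ and $\sigma^2(X)\le C_2$.

Write $s=(C_1^2+C_2)^{1/2}$. The constants in the original theorem are
$$\lambda_0=\frac{t_0}{2\kappa},\qquad B(t)=e^{2\kappa t(A+1)}\{1+(A+1)^2\}H(2\kappa t),\qquad a_\lambda=2\lambda\kappa^2B,$$
where $B=B(t_0)$. For $\tau\ne1/2$, this evaluates $H$ to the right of $t_0$. One may either continue $H$ beyond $t_0$ as a finite nondecreasing function or read $B$ as $B(\lambda_0)$. Everything below holds under both readings. Since $H(t_0)\ge E(\epsilon_i^2+1)=2$, both give
$$B\ge2(A+1)^2.\tag{2.2}$$

**Theorem 1.** *Assume Conditions 0–3. For every $\lambda>0$,*
$$R^*\le R\le\min_jR_j+\frac{\log M}{\lambda N}+\frac{\lambda\kappa^2(A+s)^2}{4}.\tag{2.3}$$
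*This has the following consequences.*

*(i) If $C_1^2+C_2\ge1/8$, then for every $\lambda>0$,*
$$R\le\min_jR_j+\frac{\log M}{\lambda N}+\frac{a_\lambda(C_2+C_1^2)}{2}.\tag{2.4}$$

*(ii) For all $C_1,C_2>0$, the choice $\lambda=\{\log M/(\kappa^2Bs^2N)\}^{1/2}$ gives*
$$R^*\le R\le\min_jR_j+\tilde C\sqrt{\frac{\log M}{N}},\qquad \tilde C=\kappa\left\{s\sqrt B+\frac{(A+s)^2}{4s\sqrt B}\right\}.\tag{2.5}$$

**Remarks.**

1. Inequality (2.4) is the first display of Shan and Yang's Theorem 1, with the same constant and without their restriction $\lambda\le\lambda_0$. The bounds on $R$ and $R^*$ in (2.5) are their second and third displays, with the same $\lambda$.

2. Condition 3 asks only for upper bounds, and it remains true if $C_2$ is replaced by $\max(C_2,1/8)$. The proviso in (i) therefore excludes no model and no list of candidates. It restricts only the numbers that may be inserted in (2.4).

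3. For fixed $t_0$ and $H$, the constant $\tilde C$ depends only on $\tau,A,C_1,C_2$, as in the original. Its dependence on $t_0$ and $H$ is inherited from the prescribed $\lambda$.

4. Condition 2 serves only to define $B$. Inequality (2.3) holds without it.

### 2.3. The explicit constant for small noise bounds

Shan and Yang state (2.4) for $\lambda\le\lambda_0$ with no lower limit on $C_1^2+C_2$. Its last term then vanishes with the noise. However, the weights can keep oscillating even for noiseless data, at a cost of order $\lambda A^2$ per step. The next result determines exactly which pairs $(C_1,C_2)$ are admissible.

**Theorem 2.** *Fix $0<\tau<1$ and $C_1,C_2>0$.*

*(i) If $C_1^2+C_2\ge1/16$, then Conditions 0–3 imply (2.4) for every $\lambda>0$.*

*(ii) If $C_1^2+C_2<1/16$, there are a model with normal errors and two candidates that satisfy Conditions 0–3, with these $C_1,C_2$ and suitable $A,t_0,H$, for which (2.4) fails at some $N$ and some $\lambda\le\lambda_0$.*

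Theorem 2 plays no part in the proof of Theorem 1, and the counterexample does not affect (2.5). Part (i) adds only the range $1/16\le C_1^2+C_2<1/8$. There the short argument falls short by a factor of at most two, and I use the classical proof of Hoeffding's lemma instead. No simplification of the standard argument is claimed for (2.4) in that range.

## 3. Combining Quantile Estimators for Time Series

The key inequality holds for each realization of the data, so dependence causes no difficulty. Let $(Y_t,X_t)$, $t\le T$, be any process, and let $q_t$ be the conditional $\tau$-quantile of $Y_t$ given $X_t$ and the past. Run (2.1) with $n_0=T_0$ and $n=T$.

**Theorem 3.** *Suppose that almost surely $|\hat q_{j,t}(X_t)-q_t|\le A$ for all $j$ and $t$. Then for every $\lambda>0$, almost surely,*
$$\sum_{t=T_0+1}^T\ell_{\cdot,t}\le\min_j\sum_{t=T_0+1}^T\ell_{j,t}+\frac{\log M}{\lambda}+\lambda\kappa^2A^2(T-T_0).$$

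Taking expectations, with $\lambda$ as in Theorem 1(ii), gives Theorem 3 of Shan and Yang (2009) with constant $\kappa\{s\sqrt B+A^2/(s\sqrt B)\}$. The choice $\lambda=(\kappa A)^{-1}\{\log M/(T-T_0)\}^{1/2}$ gives the remainder $2\kappa A\{(T-T_0)\log M\}^{1/2}$, which does not involve the noise.

## 4. Concluding Remarks

The oracle inequalities for AQRM have a simple explanation. At each step the logarithm of a candidate's weight increases by at least $\lambda$ times its advantage over the mixture, less a term of order $\lambda^2$. A weight starts at $1/M$ and never exceeds one, so the total advantage is limited. An unbounded response is no obstacle, because the argument is carried out for fixed data and expectations are taken only at the end.

Like the original theorem, these results concern the sequential weights and the risks of the candidates averaged over sample sizes. They do not cover the random-splitting version of AQRM that Shan and Yang use for batch computation.

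## Appendix: Proofs

### A.1. Proof of Theorem 1

**Lemma 1.** *Fix the data, and suppose that for each $i$ the losses $\ell_{1,i},\ldots,\ell_{M,i}$ lie in an interval of length $D_i$. Then for every $j$,*
$$\sum_i(\ell_{\cdot,i}-\ell_{j,i})\le\frac{\log M}{\lambda}+\frac\lambda4\sum_iD_i^2.\tag{A.1}$$

**Proof.** Fix $i$, let $b$ be the midpoint of the interval, and put
$$x_k=\lambda(\ell_{k,i}-b),\qquad U=\sum_kW_{k,i}\,e^{x_k},\qquad V=\sum_kW_{k,i}\,e^{-x_k}.$$
The function $z\mapsto\exp\{\lambda L_\tau(Y_i-z)\}$ is convex, so $e^{\lambda(\ell_{\cdot,i}-b)}\le U$. The update (2.1) says that $e^{-x_j}W_{j,i}/W_{j,i+1}=V$. Multiplying the two,
$$e^{\lambda(\ell_{\cdot,i}-\ell_{j,i})}\frac{W_{j,i}}{W_{j,i+1}}\le UV\le\Big(\frac{U+V}{2}\Big)^2=\Big(\sum_kW_{k,i}\cosh x_k\Big)^2\le e^{\lambda^2D_i^2/4}.\tag{A.2}$$
The last step uses $|x_k|\le\lambda D_i/2$ and $\cosh x\le e^{x^2/2}$, which holds term by term because $(2r)!\ge2^rr!$.

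Now multiply (A.2) over $i$. The weight ratios telescope to $W_{j,n_0+1}/W_{j,n+1}\ge1/M$, and taking logarithms gives (A.1). $\square$

**Proof of Theorem 1.** By Condition 1, almost surely all the losses $\ell_{j,i}$ lie in $[0,D_i]$, where $D_i=\kappa\{A+|Y_i-q(X_i)|\}$. The model and Condition 3 give
$$E\{Y_i-q(X_i)\}^2=E\{m(X_i)-q(X_i)\}^2+E\sigma^2(X_i)\le s^2.$$
Hence $E|Y_i-q(X_i)|\le s$ and $ED_i^2\le\kappa^2(A+s)^2$. In particular, all the losses are integrable. Taking expectations in (A.1) and dividing by $N$ gives the second inequality in (2.3).

For the first inequality, convexity gives $R^*\le N^{-1}\sum_iEL_\tau(Y-\hat q_{\cdot,i}(X))$. The right side equals $R$, because $(Y,X)$ and $(Y_i,X_i)$ have the same law and each is independent of $\hat q_{\cdot,i}$.

If $8s^2\ge1$, then $A+s\le\sqrt8\,s(A+1)$. By (2.2),
$$\frac{(A+s)^2}{4}\le2(A+1)^2s^2\le Bs^2.$$
Since $\lambda\kappa^2Bs^2=a_\lambda(C_2+C_1^2)/2$, this proves (i). Substituting the stated $\lambda$ in (2.3) proves (ii). $\square$

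### A.2. Proof of Theorem 2

**Part (i).** This is the usual proof of Hoeffding's lemma. In the notation of Lemma 1, let $\psi(u)=\log\sum_kW_{k,i}e^{-ux_k}$. Then $\psi(0)=0$, and convexity of $L_\tau$ gives
$$\psi'(0)=-\sum_kW_{k,i}x_k\le-\lambda(\ell_{\cdot,i}-b).$$
Also, $\psi''(u)$ is the variance of the $x_k$ under probabilities proportional to $W_{k,i}e^{-ux_k}$, so it is at most $\lambda^2D_i^2/4$. Taylor's theorem yields
$$\log V=\psi(1)\le-\lambda(\ell_{\cdot,i}-b)+\lambda^2D_i^2/8.$$
The left side of (A.2) equals $e^{\lambda(\ell_{\cdot,i}-b)}V$, and is therefore at most $e^{\lambda^2D_i^2/8}$. Thus (A.1) and (2.3) hold with $8$ in place of $4$.

If $16s^2\ge1$, then $A+s\le4s(A+1)$. By (2.2), $(A+s)^2/8\le Bs^2$, and (2.4) follows.

**Part (ii).** The construction adapts the familiar example of two experts who are right in turn (see de Rooij et al. (2014)). Take any i.i.d. predictors and let $Y_i=\sigma\epsilon_i$, where the errors are standard normal and $\sigma$ is a constant. Then $q=\sigma z_\tau$, where $z_\tau$ is the standard normal $\tau$-quantile.

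Let $H(t)=E(\epsilon_1^2+1)e^{t|\epsilon_1|}$. This function is finite, continuous and increasing on the real line, with $H(0)=2$. Under either reading of $B$, it follows that $B\to2\{1+(A+1)^2\}$ as $t_0\downarrow0$.

*The constants.* Since $2s^2<1/8$, we can fix $A$ large and then $t_0$ small so that $Bs^2<A^2/8$. Put
$$\delta(\lambda)=\frac{\kappa A}{4}\tanh\frac{\lambda\kappa A}{2}.$$
As $\lambda\downarrow0$, $\delta(\lambda)/\lambda\to\kappa^2A^2/8>\kappa^2Bs^2$. We can therefore fix $\lambda\le\lambda_0$, and then a large even $N$, such that
$$\delta(\lambda)>\frac{\log2}{\lambda N}+\lambda\kappa^2Bs^2.\tag{A.3}$$
None of these choices depends on $\sigma$.

*The candidates.* Let $d=-A$ if $\tau\ge1/2$ and $d=A$ otherwise, so that $L_\tau(-wd)=w\kappa A$ for $w\ge0$. Define
$$(\hat q_{1,i},\hat q_{2,i})=\begin{cases}(q+d,\ q),&i-n_0\text{ odd},\\ (q,\ q+d),&i-n_0\text{ even}.\end{cases}$$
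Conditions 0–2 hold, and Condition 3 holds with the given $C_1,C_2$ for all small $\sigma$.

*The risks.* First let $\sigma=0$. Each candidate loses $\kappa A$ at every second step and nothing otherwise, so $R_1=R_2=\kappa A/2$. At odd steps the weights are equal, and the mixture loses $\kappa A/2$. At even steps the candidate that is about to err has weight $1/(1+e^{-\lambda\kappa A})$. Hence
$$R-\min_jR_j=\frac{\kappa A}{2}\Big(\frac1{1+e^{-\lambda\kappa A}}-\frac12\Big)=\delta(\lambda).$$

For fixed errors, all weights and losses are continuous in $\sigma$. For $0\le\sigma\le1$, the losses at time $i$ are at most $\kappa(A+|\epsilon_i-z_\tau|)$. By dominated convergence, $R-\min_jR_j\to\delta(\lambda)$ as $\sigma\downarrow0$. In view of (A.3), inequality (2.4) fails for all sufficiently small $\sigma>0$. $\square$

### A.3. Proof of Theorem 3

Since $L_\tau$ is $\kappa$-Lipschitz, almost surely every $\ell_{j,t}$ lies within $\kappa A$ of $L_\tau(Y_t-q_t)$. Apply Lemma 1 with $D_t=2\kappa A$. $\square$
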